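\documentclass[12pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}

\title{{\bf Design Symmetry Determines the Limits of\\ Robust Global Fr\'echet Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\large\bf Abstract}\end{center}

Weight regularization protects global Fr\'echet regression from outliers by replacing the weighted squared distance with another loss. We ask how much protection the best possible loss can give without biasing the fit at linear models. The answer is governed by the overlap $s$ between the covariate distribution and its reflection through the prediction point. Among all Fisher consistent continuous losses of polynomial growth, including nonconvex and signed ones, the largest breakdown point is $s/2$, and a weighted Fr\'echet median attains it. For a uniform design on any convex body in $\R^p$, its average over the body is $2^{-p-1}$. We then tolerate a bias $\eta$ on clean data and find a phase transition for losses that are monotone in the distance. As $\eta\to0$, the smallest maximum bias under a contamination fraction $\eps$ converges to an explicit constant if $\eps<s/2$, and has exact order $\sqrt{\log(1/\eta)}$ if $s/2<\eps<1/2$. The lower bounds hold already for real responses, and the matching estimators are defined in every metric space.

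\bigskip\noindent
{\bf Key words}: breakdown point; Fisher consistency; Fr\'echet median; maximum bias; random objects

\section{Introduction}

Global Fr\'echet regression \citep{pm} extends linear regression to responses in a metric space, such as matrices, networks and distributions. It estimates the regression value at a point $x$ by minimizing a weighted sum of squared distances from the responses to a candidate object $u$. No slope is fitted. The effect of the covariates is carried by the weights, some of which may be negative.

The method inherits the sensitivity of least squares to outliers. \citet{lsk}, building on \citet{so} and \citet{gf}, therefore attach a penalized weight parameter to each observation. Profiling out these parameters replaces the weighted squared distance by a truncated loss. Their analysis concerns the convergence of an algorithm. Other robust losses have been studied for location problems \citep{fvj,lj} and for local constant regression \citep{sch}. \citet{ik} obtain minimax rates for a median-of-means version of local Fr\'echet regression under heavy tails, and \citet{kur} constructs case weights for single-index models. To our knowledge, it has not been asked what a change of loss can achieve in the global method. The question does not reduce to classical robust regression. There, $Y_i$ is compared with the fitted value at $X_i$. Here, it is compared with the fitted value at $x$, so the loss acts on signal as well as on noise.

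In this work, we solve the problem over the whole class of losses, which may depend on the design and on $x$ in any way. We first show that Fisher consistency forces the losses at $X$ and at its mirror image $2x-X$ to balance, up to a polynomial. This yields the exact optimal breakdown point, and shows that weight regularization is Fisher consistent only for exceptional designs. Our main result concerns losses that are only approximately consistent. The same threshold then separates a regime of bounded maximum bias from one in which the maximum bias must diverge, and we determine the limit in the first regime and the rate in the second. For a sample of size $n$, a polynomially small bias on clean data costs a maximum bias of order $\sqrt{\log n}$ above the threshold.

Several ingredients have classical antecedents. Our contamination adapts the two-point argument of \citet{hub}. Functional equations that force polynomial solutions are familiar from \citet{klr}, and trimming to restore symmetry appears in \citet{pow}. The breakdown bounds for medians follow the argument of \citet{lr}, and Huber losses with a diverging cutoff are studied by \citet{szf}. The main new step is the lower bound for approximately consistent losses, which combines an explicit contamination with analytic continuation in the slope and the error variance.

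Section~2 contains the results, Section~3 evaluates them for specific designs and response spaces, and Section~4 discusses their scope. The proofs are collected in the Appendix.

\section{Optimal Losses for Global Fr\'echet Regression}

\subsection{Global Fr\'echet regression with a general loss}

Let $Y$ take values in a metric space $(\mathcal U,d)$, and let $X\in\R^p$ have mean $\mu_X$ and nonsingular covariance matrix $\Sigma_X$. Fix $x\in\R^p$ and let $P$ be the law of $V=X-x$. It may be a population law or the empirical law of a fixed design. For a joint law $F$ of $(V,Y)$, we consider the minimizers of
\begin{equation}\label{eq:Q}
Q_F(u)=E_F\,\ell\{V,d(Y,u)\},\qquad u\in\mathcal U .
\end{equation}
The sample version minimizes $\sum_i\ell\{X_i-x,d(Y_i,u)\}$. The measurable function $\ell$ may depend on $P$ and $x$. Throughout, we assume the following condition.

\begin{itemize}
\item[(C1)] Each $\ell(v,\cdot)$ is continuous, and $|\ell(v,t)|\le a(v)(1+t)^N$ for an integer $N\ge1$ and a function $a$ with $\int a(v)(1+\|v\|)^NP(dv)<\infty$.
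\end{itemize}

Standard global Fr\'echet regression uses $\ell=gt^2$, where
$$
g=g(X,x)=1+(X-\mu_X)^\top\Sigma_X^{-1}(x-\mu_X).
$$
The method of \citet{lsk}, with tuning parameters $\lambda,\gamma>0$, uses
\begin{equation}\label{eq:lsk}
\ell=\varrho(gt^2),\qquad \varrho(r)=\min_{0\le W\le1}\{Wr+\lambda(1-W)+\gamma(1-W)^2\}.
\end{equation}
Here $\varrho(r)=r$ for $r\le\lambda$, and $\varrho(r)=\lambda+\gamma$ for $r\ge\lambda+2\gamma$. Both losses satisfy (C1) if $X$ has third moments.

An extension of linear regression should at least handle the models
\begin{equation}\label{eq:model}
Y=\alpha+\beta^\top V+\sigma Z,\qquad Z\sim N(0,1)\ \text{independent of }V,
\end{equation}
with $\mathcal U=\R$. The target is $\alpha$, and by translation equivariance we take $\alpha=0$. Consider all laws $F$ with covariate law $P$ that are within total variation distance $\eps$ of (\ref{eq:model}) and make (\ref{eq:Q}) absolutely convergent. Thus a fraction $\eps$ of the responses may be altered, at covariate values of the adversary's choice. The \emph{maximum bias} $B_\ell(\eps;\beta,\sigma)$ is the supremum of $|u|$ over all minimizers $u$ of all these $Q_F$. It is infinite if some $Q_F$ has no minimizer. The \emph{breakdown point} is the supremum of the $\eps$ for which the maximum bias is finite. We call $\ell$ \emph{Fisher consistent} if $B_\ell(0;\beta,\sigma)=0$ for all $\beta\in\R^p$ and $\sigma>0$.

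Let $\check P$ be the law of $-V$, put $\nu=P+\check P$, and choose a density $f=dP/d\nu$ with $f(v)+f(-v)=1$ everywhere. The \emph{overlap} of the design at $x$ is
$$
s=s(x)=\int\min\{f(v),f(-v)\}\,\nu(dv).
$$
This is the mass of the largest part of the design that is symmetric about $x$.

\subsection{Fisher consistent losses}

The first result only requires the true value to be a stationary point, so it also applies to estimators defined by local minimization.

\begin{prp}\label{prp:structure}
Suppose that $Q_F'(0)=0$ under (\ref{eq:model}) for every $\beta\in\R^p$ and every $\sigma$ in some open interval. Then, for $\nu$-almost every $v$, the function
\begin{equation}\label{eq:D}
D_v(t)=f(v)\,\ell(v,|t|)-f(-v)\,\ell(-v,|t|)
\end{equation}
is an even polynomial of degree at most $N$. If $P$ has bounded support, it suffices to assume $Q_F'(0)=0$ on a nonempty open set of $(\beta,\sigma)$.
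\end{prp}

An observation whose mirror image is absent from the design must therefore have a polynomial loss. For weight regularization, this has the following consequence.

\begin{cor}\label{cor:lsk}
Let $X$ have third moments. If the loss (\ref{eq:lsk}) satisfies the hypothesis of Proposition~\ref{prp:structure}, then $g(X,x)\in\{0,g(x,x)\}$ almost surely. In particular, for $x\ne\mu_X$, it is not Fisher consistent for any $\lambda,\gamma>0$ unless the design lies on two parallel hyperplanes.
\end{cor}

\subsection{Optimal breakdown point and maximum bias}

Let $\Phi$ be the standard normal distribution function.

\begin{prp}\label{prp:lower}
Let $\ell$ be Fisher consistent and $\eps>0$. For every $\beta$ and $\sigma$,
$$
B_\ell(\eps;\beta,\sigma)\ \ge\
\begin{cases}
\sigma\Phi^{-1}(1/2+\eps/s), & \eps<s/2,\\
\infty, & \eps\ge s/2 .
\end{cases}
$$
\end{prp}

To attain this bound when $s>0$, we keep only the symmetric part of the design. The \emph{mirror median} is the weighted Fr\'echet median with loss
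\begin{equation}\label{eq:mirror}
\ell(v,t)=w_0(v)\,t,\qquad w_0(v)=\min\{1,f(-v)/f(v)\}.
\end{equation}
The measure $w_0P$ is symmetric and has mass $s$.

\begin{prp}\label{prp:mirror}
Let $0\le\eps<s/2$ and let $\ell$ be the loss (\ref{eq:mirror}).
\begin{itemize}
\item[(a)] In any metric space, let $F$ and $F_0$ have covariate law $P$ and total variation distance at most $\eps$. For any $o\in\mathcal U$, every minimizer $u$ of $Q_F$ satisfies $d(u,o)\le 2E_{F_0}d(Y,o)/(s-2\eps)$.
\item[(b)] Let $\mathcal U$ be a Hilbert space or a simply connected Riemannian symmetric space of nonpositive curvature. If the point reflection at $m$ maps the law of $Y$ given $V=v$ to the law of $Y$ given $V=-v$ for all $v$, then $m$ minimizes $Q_F$.
\item[(c)] The loss is Fisher consistent, $B_\ell(\eps;\beta,\sigma)$ is finite for all $(\beta,\sigma)$, and $B_\ell(\eps;0,\sigma)=\sigma\Phi^{-1}(1/2+\eps/s)$.
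\end{itemize}
\end{prp}

Hence the optimal breakdown point equals $s/2$ at every model (\ref{eq:model}), and the mirror median has the smallest maximum bias at $\beta=0$ for all $\eps<s/2$ simultaneously. Part~(b) covers linear models with symmetric errors in Hilbert spaces, and geodesic regression with isotropic errors.

\subsection{Approximately consistent losses}

Exact Fisher consistency may seem too much to ask, because a bias below the standard error does little harm. We now allow such a bias, and we control it only on a compact parameter set
$$
\Theta=\{(\beta,\sigma):\|\beta\|\le\beta_0,\ \sigma_1\le\sigma\le\sigma_2\},\qquad \beta_0>0,\quad 0<\sigma_1<\sigma_0<\sigma_2 .
$$
We use two more conditions.
\begin{itemize}
\item[(C2)] For each $v$, the function $\ell(v,\cdot)$ is either nondecreasing or nonincreasing.
\item[(C3)] $P$ has bounded support and a Lebesgue density.
\end{itemize}
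The direction in (C2) may vary with $v$. The condition thus admits negative weights, Huber and redescending losses, and the loss (\ref{eq:lsk}) with any tuning. Define
$$
B^*(\eps,\eta)=\inf\Big\{B_\ell(\eps;0,\sigma_0):\ \ell\text{ satisfies (C1), (C2) and }\sup_\Theta B_\ell(0;\beta,\sigma)\le\eta\Big\}.
$$
Our main result is the following.

\begin{prp}\label{prp:main}
Assume (C3) and let $0<\eps<1/2$.
\begin{itemize}
\item[(a)] If $\eps<s/2$, then $B^*(\eps,\eta)\to\sigma_0\Phi^{-1}(1/2+\eps/s)$ as $\eta\to0$. If $\eps=s/2$, then $B^*(\eps,\eta)\to\infty$.
\item[(b)] If $\eps>s/2$, there are constants $c,C>0$, depending only on $P$, $\Theta$, $\sigma_0$ and $\eps$, such that for all sufficiently small $\eta$,
$$
c\sqrt{\log(1/\eta)}\ \le\ B^*(\eps,\eta)\ \le\ C\sqrt{\log(1/\eta)} .
$$
The loss giving the upper bound has maximum bias at most $C\sqrt{\log(1/\eta)}$ on all of $\Theta$.
\end{itemize}
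\end{prp}

The upper bound in (b) is constructive. Let $w$ be a weight function with $|w|\le L$, $Ew(V)=1$ and $E\{w(V)V\}=0$. For a bounded design, $w=g$ is one choice. Suppose that $p_+=P(w\ge0)$ exceeds $2\eps$, and put $K=2L/(p_+-2\eps)$. With the Huber loss $\rho_\tau(t)=\{t^2-(t-\tau)_+^2\}/2$, define
\begin{equation}\label{eq:ramp}
\ell(v,t)=w(v)\rho_\tau(t)+K\tau\,I\{w(v)\ge0\}\,(t-\tau)_+ .
\end{equation}
This loss satisfies (C1) and (C2). For $w=g$, it is the standard loss, up to a factor $1/2$, at distances below $\tau$. Beyond $\tau$, the second term gives equal votes to all observations with nonnegative weight.

\begin{prp}\label{prp:ramp}
Let $\ell$ be the loss (\ref{eq:ramp}).
\begin{itemize}
\item[(a)] In the setting of Proposition~\ref{prp:mirror}(a), now with $\eps<p_+/2$, every $u$ with $Q_F(u)\le Q_F(o)$ satisfies
$$
d(u,o)\le2\{\tau+2E_{F_0}d(Y,o)\}/(p_+-2\eps).
$$
\item[(b)] Let $\mathcal U$ be a Hilbert space, $E\|Y\|^2<\infty$, $m=E\{w(V)Y\}$ and $S=\|Y-m\|$. If $\tau\ge8(2L+K)ES$, then every $u$ with $Q_F(u)\le Q_F(m)$ satisfies
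$$
\|u-m\|\le2(L+2K)\,E[S\,I\{S>\tau/2\}].
$$
\end{itemize}
\end{prp}

In a linear model, $m$ is the true regression value at $x$. Condition (C2) cannot be dropped from Proposition~\ref{prp:main}(b); a counterexample with a periodic loss is given in Appendix~\ref{app:periodic}.

\subsection{Selection of the weights from a sample}

Let $P_n$ be the empirical law of $n$ independent draws $V_i$ from a law $P$ satisfying (C3). Almost surely, $P_n$ has overlap zero. By Proposition~\ref{prp:lower}, every loss that is exactly Fisher consistent for the observed design then has breakdown point zero. A small tolerance restores the population threshold. Let $B_n^*$ be $B^*$ with $P_n$ in place of $P$, and let $s$ still denote the overlap of $P$.

\begin{cor}\label{cor:sample}
Fix $0<\xi<1/2$. If $0<\eps<s/2$, then $B_n^*(\eps,n^{-\xi})\to\sigma_0\Phi^{-1}(1/2+\eps/s)$ in probability. If $s/2<\eps<1/2$, then $B_n^*(\eps,n^{-\xi})$ lies between two positive multiples of $\sqrt{\log n}$ with probability tending to one.
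\end{cor}

No density estimate is needed. Below the threshold, the limit is attained by the Fr\'echet median whose weights $W_i\in[0,1]$ minimize $\sum_i(1-W_i)$ subject to the linear constraints
\begin{equation}\label{eq:lp}
\sup_{(\beta,\sigma)\in\Theta}\Big|\frac1n\sum_{i=1}^nW_i\Big\{\Phi\Big(\frac{\beta^\top V_i}{\sigma}\Big)-\frac12\Big\}\Big|\le\frac{\log n}{\sqrt n}.
\end{equation}
This is again a form of weight regularization, but it removes asymmetry of the design instead of distant responses. Above the threshold, the rate is attained by (\ref{eq:ramp}) with $\tau^2$ of order $\log n$.

\section{Illustrative Models}

\subsection{Uniform, Gaussian and polynomial designs}

If $X$ is uniform on a convex body $\mathcal K$, then $s(x)=|\mathcal K\cap(2x-\mathcal K)|/|\mathcal K|$, where $|\cdot|$ is volume. This is the symmetry function of \citet{ste}. It vanishes outside $\mathcal K$, and Fubini's theorem gives $\int s(x)\,dx=2^{-p}|\mathcal K|$. The optimal breakdown point thus averages $2^{-p-1}$ over $\mathcal K$, whatever the shape of the body. On the unit cube, $s(x)=\prod_j(1-|2x_j-1|)$. For $p=5$, the optimal breakdown point exceeds $10\%$ on only about $2.4\%$ of the cube.

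If $X$ is Gaussian and $x$ is at Mahalanobis distance $\Delta$ from $\mu_X$, then $s/2=\Phi(-\Delta)$. The optimal weights are a function of the standard ones:
$$
w_0=\min\big[1,\exp\{2g(X,x)-2g(x,x)\}\big].
$$

The mortality analysis of \citet{lsk} uses $X=(t,t^2)$ over 50 calendar years. A point of a parabola is never the midpoint of two others. Hence $s=1/50$ at each observed year, and $s=0$ at all other times.

\subsection{Matrix and distribution responses}

Matrices under the Frobenius metric contain an isometric copy of $\R$, namely the multiples of a fixed matrix. So do distributions under the $L_2$-Wasserstein distance, through the translates of a fixed distribution. Model (\ref{eq:model}) can be placed on any such line. For nondecreasing losses, the lower bounds in Propositions~\ref{prp:lower} and~\ref{prp:main} then hold for minimization over the whole space. Indeed, the identity map of the line extends to a 1-Lipschitz map of $\mathcal U$ onto the line. Applying this map to $u$ does not increase $Q_F$ when the responses lie on the line. Every minimizer over the line is therefore a minimizer over $\mathcal U$, so the maximum bias on the line is at most that in $\mathcal U$ for every $\eps\ge0$.

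\section{Concluding Remarks}

We have determined how far global Fr\'echet regression can be robustified through its loss. Up to the contamination level $s/2$, robustness and unbiasedness are compatible. Beyond that level, a bias $\eta$ on clean data must be paid for by a maximum bias of order $\sqrt{\log(1/\eta)}$, for losses monotone in the distance.

The lower bounds concern criteria of the form (\ref{eq:Q}). They do not apply to methods that fit a slope in a linear space, such as that of \citet{rou}, or to methods that compare responses with each other. They also concern the worst placement of outliers, whereas the simulations of \citet{lsk} place outliers at random. We have not determined the sharp constant in Proposition~\ref{prp:main}(b) or the rate at $\eps=s/2$, and we have not treated contaminated covariates.

\appendix
\begin{center}{\large\bf Appendix}\end{center}

We write $\ell_v(t)=\ell(v,|t|)$ and denote the $N(0,\sigma^2)$ density by $\phi_\sigma$. Under (\ref{eq:model}) with $\sigma^2=\zeta$, the criterion (\ref{eq:Q}) equals
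$$
H(\beta,u,\zeta)=\int(\ell_v*\phi_{\sqrt\zeta})(u-\beta^\top v)\,P(dv).
$$
By (C1), $H$ is an entire function of $u$ and satisfies $\partial_\zeta H=\frac12\partial_u^2H$. If $P$ has bounded support, $H$ is jointly holomorphic for $\beta\in\mathbb C^p$, $u\in\mathbb C$ and ${\rm Re}\,\zeta>0$.

\section{Proofs of Proposition~\ref{prp:structure} and Corollary~\ref{cor:lsk}}

The last assertion of Proposition~\ref{prp:structure} follows from the first by analytic continuation. To prove the first, fix $\sigma$ in the given interval. Differentiating $\partial_uH(\beta,0,\zeta)=0$ repeatedly in $\zeta$ shows that all odd derivatives of $H(\beta,\cdot,\sigma^2)$ vanish at zero. Hence $H(\beta,-u,\sigma^2)=H(\beta,u,\sigma^2)$. We use the evenness of $\ell_v*\phi_\sigma$ on the left and substitute $-v$ for $v$ on the right. With $\bar D_v=D_v*\phi_\sigma$, this gives
\begin{equation}\label{eq:ridge}
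\int\bar D_v(u+\beta^\top v)\,\nu(dv)=0\qquad\text{for all }u\text{ and }\beta .
\end{equation}

Take $\chi\in C_c^\infty(\R\setminus\{0\})$ and $\psi\in C_c^\infty(\R^p)$. The function $\chi(\omega)\psi(z/\omega)$ belongs to $C_c^\infty(\R^{1+p})$, so
$$
\theta(u,\beta)=\iint\chi(\omega)\psi(z/\omega)\,e^{i(\omega u+z^\top\beta)}\,dz\,d\omega
$$
is a Schwartz function. Fourier inversion gives
$$
\int\theta(t-\beta^\top v,\beta)\,d\beta=(2\pi)^p\psi(v)\tilde\chi(t),\qquad \tilde\chi(t)=\int\chi(\omega)e^{i\omega t}d\omega .
$$
Multiply (\ref{eq:ridge}) by $\theta$ and integrate over $(u,\beta)$. Fubini's theorem applies by (C1), and yields
$$
\int\psi(v)\Big\{\int\bar D_v(t)\tilde\chi(t)\,dt\Big\}\nu(dv)=0 .
$$
Since $\psi$ is arbitrary, the inner integral vanishes for $\nu$-almost every $v$. Let $\chi$ range over a countable subset of $C_c^\infty(\R\setminus\{0\})$ that is dense in the Schwartz topology. It follows that, for almost every $v$, the Fourier transform of the tempered distribution $\bar D_v$ is supported at zero. The Fourier transform of $\phi_\sigma$ has no zeros, so the same holds for $D_v$. Thus the continuous function $D_v$ is a polynomial. It is even by definition and has degree at most $N$ by (C1). \qed

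\medskip
For Corollary~\ref{cor:lsk}, put $g_\pm=g(x\pm v,x)$ and consider $v$ such that $f(v)>0$, $g_+>0$ and $D_v$ is a polynomial. The function $\varrho(g_+t^2)$ is bounded and nonconstant, so $f(-v)\varrho(g_-t^2)$ cannot be a polynomial. Hence $f(-v)>0$ and $g_->0$. Then $D_v$ is a bounded polynomial with $D_v(0)=0$, so it vanishes. Large $t$ gives $f(v)=f(-v)$, and small $t$ then gives $g_+=g_-$. As $g$ is affine in $X$, both equal $g(x,x)$.

Therefore $g\{g-g(x,x)\}\ge0$ almost surely. Its expectation is zero, because $Eg=1$ and $Eg^2=g(x,x)$. So it vanishes almost surely. \qed

\section{Proof of Proposition~\ref{prp:lower}}

Fix $b>0$ with $s\{\Phi(b/\sigma)-1/2\}<\eps$. It suffices to construct an admissible $F$ for which $Q_F$ is symmetric about $b$. The set of minimizers is then either empty or contains a point $u\ge b$.

We first shift the lighter member of each mirror pair. Let $\pi(v)$ be $1$, $1/2$ or $0$ according as $f(v)$ is less than, equal to or greater than $1/2$. Then $\pi(v)+\pi(-v)=1$ and $\int\pi\,dP=s/2$. Define a conditional law for $Y-b$ by
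$$
G_v=\{1-\pi(v)\}N(\beta^\top v-b,\sigma^2)+\pi(v)N(\beta^\top v+b,\sigma^2).
$$
The law $G_{-v}$ is the reflection of $G_v$ about zero. The total variation distance of the resulting joint law from (\ref{eq:model}) is $s\{\Phi(b/\sigma)-1/2\}$.

We next remove the odd moments. Let $m_j(v)$ be the $j$th moment of $G_v$, let $J$ be the number of odd integers in $[1,N]$, and put $r_v=T(1+\|v\|)$ with $T\ge1$. The Vandermonde system
$$
\sum_{k=1}^Jc_k(v)\,(kr_v)^j=-m_j(v),\qquad j=1,3,\ldots,2J-1,
$$
has a unique solution, which is odd in $v$. Since $|m_j(v)|\le C(1+\|v\|)^j$, we have $\sum_k|c_k(v)|\le C'/T$ uniformly in $v$. Add an atom of mass $|c_k(v)|$ at ${\rm sign}\{c_k(v)\}kr_v$ to $G_v$ for each $k$, and normalize. The resulting law $G_v'$ has vanishing odd moments up to order $N$, and $G'_{-v}$ is its reflection. It is within $C'/T$ of $G_v$ in total variation, and its $N$th absolute moment is $O\{(1+\|v\|)^N\}$. For large $T$, the law $F$ under which $Y-b\sim G_v'$ given $V=v$ is therefore admissible.

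By the reflection property,
$$
Q_F(b+z)-Q_F(b-z)=\iint D_v(y-z)\,G_v'(dy)\,\nu(dv).
$$
The left side is odd in $z$. The right side is even in $z$, because $D_v$ is an even polynomial of degree at most $N$ and the odd moments of $G_v'$ vanish. Both sides are therefore zero. \qed

\section{Proofs of Propositions~\ref{prp:mirror} and~\ref{prp:ramp}}

For part (a) of both propositions, write $F=F'+F''$, where $F'$ is the minimum of the measures $F$ and $F_0$. Both $F''$ and $F_0-F'$ have mass at most $\eps$. Put $r=d(u,o)$.

\medskip\noindent{\it Proposition~\ref{prp:mirror}.}
The difference $d(Y,u)-d(Y,o)$ is at least $r-2d(Y,o)$ and at least $-r$. Use the first bound under $F'$ and the second under $F''$. Since $0\le w_0\le1$ and $\int w_0\,dF'\ge s-\eps$,
$$
Q_F(u)-Q_F(o)\ge(s-2\eps)r-2E_{F_0}d(Y,o).
$$
This proves (a).

In (b), $Q_F$ is convex along geodesics. It is invariant under the reflection at $m$, because $w_0P$ is symmetric. As $m$ is the midpoint of $u$ and its reflection, $Q_F(m)\le Q_F(u)$.

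For (c), the minimizers on $\R$ are the medians of $Y$ under the measure $w_0F$, which has mass $s$. Under (\ref{eq:model}), this distribution of $Y$ is symmetric with a positive density, so its unique median is zero. Finiteness of the maximum bias follows from (a). If $\beta=0$, every median $u$ under a contaminated $F$ satisfies
$$
s/2\ge E_F[w_0I\{Y<u\}]\ge s\Phi(u/\sigma)-\eps .
$$
The same bound holds for $-u$, and Proposition~\ref{prp:lower} gives the reverse inequality. \qed

\medskip\noindent{\it Proposition~\ref{prp:ramp}.}
The function $\rho_\tau$ is $\tau$-Lipschitz. The difference $\{d(Y,u)-\tau\}_+-\{d(Y,o)-\tau\}_+$ is at least $r-2d(Y,o)-\tau$ and at least $-r$. As above,
$$
\tau^{-1}\{Q_F(u)-Q_F(o)\}\ge-Lr+K\{(p_+-2\eps)r-2E_{F_0}d(Y,o)-\tau\}.
$$
Substituting $L=K(p_+-2\eps)/2$ proves (a).

For (b), put $r=\|u-m\|$. If $r>\tau/2$, then $Ew=1$ gives
$$
Q_F(u)\ge\rho_\tau(r)-\tau L\,ES>\tau^2/8-\tau L\,ES\ge\tau(L+K)ES\ge Q_F(m).
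$$
So we may assume $r\le\tau/2$. Write $\ell(v,t)=w(v)t^2/2+e_v(t)$, where $e_v$ vanishes on $[0,\tau]$ and $|e_v'(t)|\le L(t-\tau)_++K\tau$. The quadratic part contributes exactly $r^2/2$ to $Q_F(u)-Q_F(m)$. The difference $e_V(\|Y-u\|)-e_V(S)$ vanishes if $S\le\tau/2$, and is otherwise at most $r(L+2K)S$ in absolute value. Hence $r^2/2\le r(L+2K)E[S\,I\{S>\tau/2\}]$. \qed

\section{Proofs of Proposition~\ref{prp:main} and Corollary~\ref{cor:sample}}

After rescaling $Y$, we may assume $\sigma_0=1$. The lower bounds rest on the following lemma, which does not require a density.

\begin{lem}\label{lem:key}
Let $P$ be supported in the ball $\|v\|\le r_0$, and let $q$ be an odd polynomial with $|q|\le1$ on this ball. Suppose that $\ell$ satisfies (C1) and (C2), that $\sup_\Theta B_\ell(0;\beta,\sigma)\le\eta$ for some $\eta\in(0,1)$, and that $B_\ell(\eps;0,1)\le M$. If $b>M$ and $\delta\in(0,1)$ satisfy
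\begin{equation}\label{eq:budget}
\Big(1-\int q\,dP\Big)\Big\{\Phi(b)-\frac12\Big\}+\delta\le\eps,
\end{equation}
then
$$
\sqrt{\log(1/\eta)}\le C\,\frac{\max(b,1)^2}{\delta(b-M)},
$$
where $C$ depends only on $q$, $r_0$ and $\Theta$.
\end{lem}

\begin{proof}
Put $\kappa=b-M$, $b_*=\max(b,1)$, $h_v=\ell_v*\phi_1$, and
$$
\Gamma(u)=\int q(v)h_v(u)\,P(dv),\qquad \mathcal E=\sup_{|u|\le M}|\Gamma(u)-\Gamma(2b-u)| .
$$
Subtracting a function of $v$ from the loss changes neither the minimizers nor $\mathcal E$, so we may assume $\ell_v(\kappa)=0$. By (C2), the function $\Lambda(t)=\int|\ell_v(t)-\ell_v(0)|P(dv)$ is nondecreasing on $[0,\infty)$, and
$$
A(t):=\int|\ell_v(t)|\,P(dv)=|\Lambda(t)-\Lambda(\kappa)| .
$$

\medskip\noindent{\it Step 1: robustness bounds the loss in terms of $\mathcal E$.}
Fix $r\ge4b$ and let $U$ be uniform on $[0,r]$. Define $F$ as follows. Given $V=v$, with probability $1-\delta$ draw $Y$ from
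$$
\frac{1+q(v)}2N(0,1)+\frac{1-q(v)}2N(2b,1).
$$
With probability $\delta$, set $Y=b+U$ if $\ell(v,\cdot)$ is nondecreasing, and $Y=b-U$ otherwise. By (\ref{eq:budget}), $F$ is admissible, so $Q_F$ has a minimizer $u\in[-M,M]$. Put $z=b-u\in[\kappa,2b]$. Then
$$
0\ge Q_F(u)-Q_F(2b-u)=(1-\delta)\{\Gamma(u)-\Gamma(2b-u)\}+\delta E\{\Lambda(U+z)-\Lambda(|U-z|)\}.
$$
Since $r\ge2z$ and $\Lambda$ is nondecreasing, the last expectation equals
$$
\frac1r\int_0^z\{\Lambda(r+t)+\Lambda(r-t)-2\Lambda(t)\}\,dt\ \ge\ \frac1r\int_0^\kappa\{\Lambda(r)-\Lambda(t)\}\,dt .
$$
The integral on the right is $\kappa A(r)+\int_0^\kappa A$, which is at least $(\kappa/r)\int_0^rA$. We conclude that $\int_0^rA\le r^2\mathcal E/(\delta\kappa)$.

If $\mathcal E=0$, the loss vanishes and every $u$ is a minimizer, which is impossible. We may therefore multiply $\ell$ by a positive constant so that
\begin{equation}\label{eq:growth}
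\mathcal E=\delta\kappa,\qquad \int_0^rA(t)\,dt\le r^2\quad\text{for all }r\ge4b .
\end{equation}

\medskip\noindent{\it Step 2: near consistency bounds the high derivatives of $\Gamma$.}
Choose $\zeta_0\in(0,1/2]$ with $[1-\zeta_0,1+\zeta_0]\subset[\sigma_1^2,\sigma_2^2]$, and fix a unit vector $e\in\R^p$. For complex $z,\zeta$ with $|z|\le\beta_0$ and $|\zeta-1|\le\zeta_0$, we have ${\rm Re}(1/\zeta)\ge2/3$. Hence, for $|u|\le1$, the first two $u$-derivatives of $H(ze,u,\zeta)$ are bounded by
$$
C\int_0^\infty A(t)e^{-t^2/4}dt\le Cb_*^2,
$$
by (\ref{eq:growth}). For real $z$ and $\zeta$ in this range, $\partial_uH$ vanishes somewhere in $[-\eta,\eta]$. So the holomorphic function $J(z,\zeta)=\partial_uH(ze,0,\zeta)$ is bounded by $Cb_*^2$ on the product of the two discs, and by $Cb_*^2\eta$ at its real points.

We use the following case of the two-constants theorem \citep[Section~4.3]{ran}. If a holomorphic function is bounded by $1$ on the unit disc and by $\eta$ on its real diameter, then it is bounded by $\eta^{1/2}$ on $|z|\le1/3$. Indeed, the harmonic measure of the diameter in a half-disc is at least $1-(4/\pi)\arctan|z|\ge1/2$ there. Applying this in each variable in turn gives
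$$
|J(z,\zeta)|\le Cb_*^2\eta^{1/4}\qquad\text{for }|z|\le\beta_0/3,\ |\zeta-1|\le\zeta_0/3 .
$$
By the heat equation,
$$
\partial_z^k\partial_\zeta^jJ(0,1)=(-1)^k2^{-j}\int(e^\top v)^kh_v^{(k+2j+1)}(0)\,P(dv).
$$
The polynomial $q$ is a finite linear combination of powers $(e^\top v)^k$ with odd $k\le\deg q$. Cauchy's estimates therefore give, with $C_1=6/\zeta_0$,
$$
|\Gamma^{(2m)}(0)|\le Cb_*^2\eta^{1/4}C_1^m\,m!\qquad\text{whenever }2m>\deg q .
$$
The function $\Gamma$ is even and entire. Let $\Pi$ be its Taylor polynomial of order $\deg q$ at zero. Since $(2m)!\ge(m!)^2$, we obtain $|\Gamma(u)-\Pi(u)|\le Cb_*^2\eta^{1/4}\exp(C_1u^2)$. With $R^2=\log(1/\eta)/(8C_1)$, it follows that
\begin{equation}\label{eq:poly}
\sup_{|u|\le R}|\Gamma(u)-\Pi(u)|\le Cb_*^2\eta^{1/8}\le Cb_*^2/R^2 .
\end{equation}

\medskip\noindent{\it Step 3: an even polynomial of at most linear growth is nearly constant.}
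If $R<4b_*$, the lemma holds because $\delta\kappa\le b_*$. Assume $R\ge4b_*$. Since $|\Gamma(u)|\le EA(|u+Z|)$, (\ref{eq:growth}) gives
$$
\int_0^R|\Gamma(u)|\,du\le2E(R+|Z|)^2\le CR^2 .
$$
By (\ref{eq:poly}), also $\int_0^R|\Pi|\le CR^2$. All norms on polynomials of bounded degree are equivalent, so the coefficients of $t\mapsto\Pi(Rt)$ are at most $CR$ in absolute value. As $\Pi$ is even, $|\Pi(u)-\Pi(0)|\le Cu^2/R$ for $|u|\le R$. The points in the definition of $\mathcal E$ have absolute value at most $3b\le R$. Using (\ref{eq:poly}) again, we get $\delta\kappa=\mathcal E\le Cb_*^2/R$, as required.
\end{proof}

\noindent{\it Lower bounds in Proposition~\ref{prp:main}.}
The signed measure $P-\check P$ has norm $2(1-s)$. By the Riesz and Weierstrass theorems, and by taking odd parts, there are polynomials $q$ as in Lemma~\ref{lem:key} for which $1-\int q\,dP$ is arbitrarily close to $s$.

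Let $\eps\le s/2$, and take any $0\le M<b$ with $s\{\Phi(b)-1/2\}<\eps$. We can choose $q$ and $\delta$ so that (\ref{eq:budget}) holds strictly. The lemma then gives $B^*(\eps,\eta)\ge M$ for all small $\eta$. This proves the lower bounds in (a).

Let $\eps>s/2$, and choose $q$ and $\delta$ with $(1-\int q\,dP)/2+\delta<\eps$. Then (\ref{eq:budget}) holds for every $b$. For a loss with finite maximum bias, take $M=\max\{1,B_\ell(\eps;0,1)\}$ and $b=2M$. The lemma gives $M\ge\delta\sqrt{\log(1/\eta)}/(4C)$, which proves the lower bound in (b).

\medskip\noindent{\it Upper bounds in Proposition~\ref{prp:main}.}
For (a), use Proposition~\ref{prp:mirror}(c). For (b), choose a set $\mathcal S$ with $0<P(\mathcal S)<1-2\eps$. By (C3), the conditional design given $V\in\mathcal S$ has a nonsingular covariance matrix. Let $g_{\mathcal S}$ be its standard Fr\'echet weight at $x$, and put $w=I_{\mathcal S}\,g_{\mathcal S}/P(\mathcal S)$. Then $w$ is bounded, $Ew=1$, $E(wV)=0$ and $p_+\ge1-P(\mathcal S)>2\eps$.

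Use the loss (\ref{eq:ramp}) with $\tau=C\sqrt{\log(1/\eta)}$. By Proposition~\ref{prp:ramp}(a) and continuity, minimizers exist and the maximum bias is $O(\tau)$ on $\Theta$. On $\Theta$ we also have $m=0$ and $S\le\beta_0r_0+\sigma_2|Z|$. For large $C$ and small $\eta$, Proposition~\ref{prp:ramp}(b) therefore bounds the bias on clean data by $\eta$. \qed

\medskip\noindent{\it Corollary~\ref{cor:sample}.}
The constant in Lemma~\ref{lem:key} does not depend on the design within the ball. The strict inequalities used above persist for $P_n$ by the law of large numbers, so the lower bounds follow. The upper bound for $\eps>s/2$ follows by computing $w$ from $P_n$, since its supremum stays bounded and $P_n(\mathcal S)\to P(\mathcal S)$.

Let $\eps<s/2$. For the weights $W_i=w_0(V_i)$, the summands in (\ref{eq:lp}) have mean zero by symmetry. They are bounded and uniformly Lipschitz on the compact set $\Theta$, so the supremum is $O_P(n^{-1/2})$. These weights are thus feasible with probability tending to one, and the optimal weights satisfy $\hat s:=n^{-1}\sum_iW_i\ge s-o_P(1)$.

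Under the model with design $P_n$, the weighted median is the zero of
$$
u\mapsto\frac1n\sum_{i=1}^nW_i\Big\{\Phi\Big(\frac{u-\beta^\top V_i}{\sigma}\Big)-\frac12\Big\}.
$$
On $[-1,1]$, this increasing function has slope at least a constant times $\hat s$. By (\ref{eq:lp}), its zero is $O_P(n^{-1/2}\log n)=o_P(n^{-\xi})$, uniformly on $\Theta$. The last display in the proof of Proposition~\ref{prp:mirror} bounds the maximum bias at $(0,\sigma_0)$ by $\sigma_0\Phi^{-1}(1/2+\eps/\hat s)$. \qed

\section{Necessity of Condition (C2)}\label{app:periodic}

Assume (C3) and $s>0$, and let $\ell(v,t)=\delta t-w_0(v)\cos(\omega t)$ with $\delta>0$. Fix $\omega>0$ so small that $\omega\beta_0r_0\le1$ and $2\omega E|Y|\le\pi$ on $\Theta$. The criterion under (\ref{eq:model}) is $\delta E|Y-u|-C_{\beta,\sigma}\cos(\omega u)$, where
$$
C_{\beta,\sigma}=e^{-\omega^2\sigma^2/2}\int w_0(v)\cos(\omega\beta^\top v)\,P(dv)
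$$
is bounded away from zero on $\Theta$. Comparison with $u=0$ shows that every minimizer satisfies $|u|\le2E|Y|\le\pi/\omega$ and $C_{\beta,\sigma}\{1-\cos(\omega u)\}\le\delta|u|$. The bias on clean data is therefore $O(\delta)$.

Under any contamination, the cosine term is periodic in $u$. Every minimizer then lies within $2\pi/\omega$ of a median of $Y$, since otherwise a shift by one period would lower the criterion. For every $\eps<1/2$, the maximum bias thus stays bounded as $\delta\to0$.

\end{document}
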